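# Optimal Rates and Normal Limits for a Heavy-Tailed Conditional Mean with Smooth Quantile Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

If only the regression function is smooth, a response with fewer than two moments slows the minimax rate of nonparametric regression. This paper shows that the loss can vanish when the conditional quantile curves are smooth. Suppose that these curves have Hölder smoothness $s$ in $d$ covariates, that their Hölder norms have a $p$-th moment for some $p>1$, and that the design density is bounded away from zero. We integrate local quantile fits over all levels, with a bandwidth that widens toward the tails. Without knowing $p$, this estimator attains the minimax rate $n^{-s/(2s+d)}+n^{-(1-1/p)}$, up to a logarithm when the two exponents coincide. Hence the finite-variance rate persists for all $p>(2s+d)/(s+d)$. Under continuity and positivity conditions on the densities, undersmoothing gives a normal limit and a valid naive bootstrap at every slower polynomial rate, with no regular variation assumption. The same holds for the difference between conditional mean and conditional median. For $1<p<2$ we also find the exact minimax rate when the responses lie on smooth random curves that may cross. A third regime then appears.

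*Key words and phrases:* Bootstrap, conditional mean, infinite variance, minimax rate, quantile regression

## 1 Introduction

Infinite variance causes two difficulties in estimating a mean. The sample mean can have a nonnormal limit, and then the naive bootstrap fails; see Athreya (1987). Moreover, under a $p$-th moment bound with $1<p<2$, the best rate is $n^{-(1-1/p)}$; see Devroye, Lerasle, Lugosi and Oliveira (2016).

Peng and Yao (2017), building on Peng (2001), addressed the first difficulty for a conditional mean. Let $Q(u|x)$ be the conditional $u$-quantile of $Y$ given $X=x$, so that
$$m(x)=E(Y|X=x)=\int_0^1Q(u|x)\,du. \tag{1}$$
They select the observations in one window around $x$ and replace the two ends of this integral by Pareto fits. Under a second order tail condition they obtain a normal limit, for the mean and for the mean minus the median, and they recommend the naive bootstrap. When the tail index is below two, their rate is polynomially slower than the usual one.

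Such a loss is common in this field. With finite variance, an $s$-smooth regression function of $d$ covariates can be estimated at the rate $n^{-s/(2s+d)}$ of Stone (1980). Suppose instead that only a conditional $p$-th moment is bounded, and put $q=p/(p-1)$. A standard argument, recalled in Section 4, shows that the minimax risk is at least of order
$$n^{-1/(q+d/s)}, \tag{2}$$
which is slower for every $p<2$. Risk bounds under moment conditions are given by Han and Wellner (2019), Baraud and Maillard (2025), Ding, Li and Xue (2025) and Li and Neykov (2026). Zhao and Yang (2023) study location–scale models. With additive identically distributed errors one expects to beat (2), because a median fit recovers $m$ up to a constant. That argument is unavailable when the skewness and the tail index change with $x$.

This paper returns to (1) and lets the window depend on $u$. Only about $nu$ observations lie below the $u$-quantile curve, so for small $u$ we use the bandwidth suited to a sample of size $nu$. The tails are thus learned from observations far outside the central window. If the Hölder norms of the quantile curves have a $p$-th moment, the sum in (2) is replaced by a maximum, and the minimax rate becomes
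$$n^{-1/\max(q,\;2+d/s)},$$
up to a logarithm when $q=2+d/s$. Above the threshold $p=(2s+d)/(s+d)$, which is always less than two, infinite variance does not affect the rate. Below it, the conditional mean at a point is estimated as fast as an unconditional mean. Under standard density conditions, an undersmoothed version provides the normal limit and bootstrap interval that Peng and Yao sought, without any tail model.

Quantile curves do not cross. We also treat the larger model $Y=Z(X)$, where $Z$ is an arbitrary smooth random curve independent of $X$. For one covariate and finite variance, Cai and Yuan (2011) obtained the classical rate with one observation per curve. We find the exact rate for $1<p<2$ and determine when crossing makes it slower.

Some ingredients are familiar. Kai, Li and Zou (2010) combine local quantile fits to estimate a regression function, and Yu and Jones (1998) let the bandwidth depend on the quantile level. Our local fit is a polynomial version of the method of Brown and Mood (1951); see also Johnstone and Velleman (1985). One lower bound uses the Fourier relation between random lines and conditional distributions, as in Beran, Feuerverger and Hall (1996).

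Section 2 defines the estimator and states the results. Section 3 gives examples and compares rates. The proofs are in Section 4.

## 2 Main Results

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $n\ge2$ and $X\in\mathcal X=[0,1]^d$. Fix $x_0\in\mathcal X$, $s>0$ and $p>1$, and put
$$q=\frac p{p-1},\qquad \gamma_0=\frac s{2s+d}.$$
The Hölder norm $\|g\|_s$ is the sum of the supremum norms of the derivatives of $g$ of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of highest order. We use the following conditions.

- A1) $X$ has a density $f\ge f_0>0$ on $\mathcal X$.
- A2) $\|Q(u|\cdot)\|_s\le L(u)<\infty$ for $0<u<1$, where $\int_0^1L^p(u)\,du\le M^p$.
- A3) $f$ is continuous at $x_0$, and $\partial Q(u|x)/\partial u$ exists and is positive and continuous on $(0,1)\times\mathcal X$.

Condition A3) is needed only for the limit distributions.

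Let $\mathcal P$ be the space of polynomials of degree less than $s$, and let $D$ be its dimension. Fix disjoint closed cubes $A_1,\dots,A_D\subset\mathcal X$ of positive volume such that
$$\sup_{\mathcal X}|P|\le C_0\max_k|P(t_k)|\quad\text{for all }P\in\mathcal P\text{ and all }t_k\in A_k. \tag{3}$$
Small cubes around any $D$ points that determine a polynomial will do. For $d=1$ and $s=2$ one can take $[0,1/3]$ and $[2/3,1]$.

For $0<h\le1$ define the window and its cells by
$$W(h)=x_0+h(\mathcal X-x_0),\qquad A_k(h)=x_0+h(A_k-x_0).$$
Let $\hat P_{u,h}$ be the polynomial $P\in\mathcal P$ whose residuals $Y_i-P(X_i)$ have empirical $u$-quantile zero in every cell $A_k(h)$. Here the empirical $u$-quantile of $N$ numbers is the $\lceil Nu\rceil$-th smallest. Lemma 1 below shows that this polynomial exists and is unique when every cell contains an observation. Otherwise set $\hat P_{u,h}=0$.

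Choose $0<\gamma\le\gamma_0$, put $\rho=(1-2\gamma)/d$, and for $j\ge1$ let
$$B_j=\{u:2^{-j-1}<u\wedge(1-u)\le2^{-j}\},\qquad h_j=\min\{1,(2^j/n)^\rho\}.$$
For $u\in B_j$ put $\hat Q(u)=\hat P_{u,h_j}(x_0)$. This is a step function of $u$. We estimate $m(x_0)$ and $\theta(x_0)=m(x_0)-Q(1/2|x_0)$ by
$$\hat m=\int_0^1\hat Q(u)\,du,\qquad \hat\theta=\hat m-\hat Q(1/2).$$

**Theorem 1.** *Suppose A1) and A2) hold and $0<\gamma\le\gamma_0$. Then*
$$E|\hat m-m(x_0)|\le\begin{cases}CM\,n^{-\min(\gamma,1/q)},&\gamma\ne1/q,\\ CM\,n^{-\gamma}\log n,&\gamma=1/q,\end{cases}$$
*where $C$ depends only on $s,d,p,\gamma,f_0$ and the cubes $A_k$.*

The choice $\gamma=\gamma_0$ involves neither $p$ nor $M$. Theorem 3 will show that it gives the optimal exponent for all $p>1$ simultaneously.

To describe the limit distributions, define weights $w_k$ by requiring $P(x_0)=\sum_kw_k|A_k|^{-1}\int_{A_k}P$ for all $P\in\mathcal P$. They exist by (3) and the mean value theorem. Write $\dot Q(u)=\partial Q(u|x_0)/\partial u$ and
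$$K_j(t)=2^{-j\rho d}\sum_k\frac{w_k}{|A_k|}I(x_0+2^{-j\rho}t\in A_k),\qquad \lambda_u(v)=\dot Q(u)\{u-I(v\le u)\}.$$
For $t\in\mathbb R^d$ and $0<v<1$ put
$$\psi_m(t,v)=\sum_{j\ge1}K_j(t)\int_{B_j}\lambda_u(v)\,du,\qquad \psi_\theta(t,v)=\psi_m(t,v)-K_1(t)\lambda_{1/2}(v). \tag{4}$$
Let $\hat m^*$ and $\hat\theta^*$ be computed, with the same bandwidths, from $n$ pairs drawn with replacement from the data. Let $P^*$ denote probability given the data.

**Theorem 2.** *Suppose A1)–A3) hold and $0<\gamma<\min(\gamma_0,1/q)$. Then the series in (4) converges in $L^2$, the number $\sigma_m^2=\|\psi_m\|_{L^2}^2/f(x_0)$ is positive, and as $n\to\infty$,*
$$n^\gamma\{\hat m-m(x_0)\}\xrightarrow{d}N(0,\sigma_m^2),$$
$$\sup_y\big|P^*\{\hat m^*-\hat m\le y\}-P\{\hat m-m(x_0)\le y\}\big|\xrightarrow{p}0.$$
*The same statements hold for $\hat\theta$ and $\theta(x_0)$, with $\psi_\theta$ in place of $\psi_m$.*

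**Remark 1.** Let $c^*$ be a bootstrap quantile of $|\hat m^*-\hat m|$. By Theorem 2, the interval $\hat m\pm c^*$ has asymptotically correct coverage. For a given $\gamma<\gamma_0$, the same interval works for each distribution satisfying A1)–A3) with some $p>1/(1-\gamma)$, whether or not its variance is finite. Thus the interval needs a lower bound on $p$, while the point estimator does not. We treat $s$ as known throughout.

Next we consider optimality and crossing curves. Fix $M>0$ and $f_0\in(0,1]$. Let $\mathcal Q$ be the class of distributions satisfying A1) and A2). Let $\mathcal C$ be the class of those satisfying A1) that can be represented as
$$Y=Z(X),\qquad E\|Z\|_s^p\le M^p,$$
with a random function $Z$ independent of $X$. In this class $m(x)=EZ(x)$. Taking $Z=Q(U|\cdot)$ with $U$ uniform shows that $\mathcal Q\subset\mathcal C$. For a class $\mathcal F$ write
$$R_n(\mathcal F)=\inf_{\tilde m}\sup_{\mathcal F}E|\tilde m-m(x_0)|,$$
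where the infimum is over all estimators.

**Theorem 3.** *(i) For $p>1$ with $1/q\ne\gamma_0$,*
$$R_n(\mathcal Q)\asymp n^{-s/(2s+d)}+n^{-(1-1/p)}.$$
*If $1/q=\gamma_0$, the lower bound still holds, and the upper bound holds with an extra factor $\log n$.*

*(ii) For all $1<p<2$, $s>0$ and $d\ge1$,*
$$R_n(\mathcal C)\asymp n^{-1/\kappa},\qquad \kappa=q+\frac{\{d-(s\wedge p)(q-2)\}_+}{s}.$$

**Remark 2.** Replacing $s\wedge p$ by $s$ in $\kappa$ gives the exponent in (i), and replacing it by zero gives (2). So crossing changes the exponent exactly when $s>p$ and $d>p(q-2)$. The reason is that rare steep lines can hide a shift in the centre of the distribution, leaving a trace only far out in the tails. The upper bound in (ii) uses a different estimator, defined in (11), which depends on $p$, $M$ and $f_0$.

Finally, when the tails are very heavy and of Pareto type, widening windows can be combined with extrapolation. Suppose that, for some $c_1,c_2,\beta>0$ and $\alpha>1$, as $u\to0$,
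$$Q(1-u|x_0)=c_1u^{-1/\alpha}\{1+O(u^{\beta/\alpha})\},\qquad Q(u|x_0)=-c_2u^{-1/\alpha}\{1+O(u^{\beta/\alpha})\}. \tag{5}$$
Take $\gamma=\gamma_0$, and let $\hat\mu_j^+$ and $\hat\mu_j^-$ be the integrals of $\hat Q$ over the upper and lower halves of $B_j$. Aitken's geometric extrapolation beyond an index $r$ gives
$$\check m=\sum_\pm\Big\{\sum_{j\le r}\hat\mu_j^\pm+\frac{(\hat\mu_r^\pm)^2}{\hat\mu_{r-1}^\pm-\hat\mu_r^\pm}\Big\},$$
where a fraction with zero denominator is read as zero.

**Corollary 1.** *Suppose A1) and (5) hold with $1-1/\alpha\le\gamma_0$. Suppose that for each $p\in(1,\alpha)$, A2) holds with the norm taken over some window $W(h)$. If $2^r\asymp n^{\alpha\gamma_0/(\alpha\gamma_0+\beta)}$, then for every $\varepsilon>0$,*
$$\check m-m(x_0)=O_p\big(n^{-\gamma_0(\alpha+\beta-1)/(\alpha\gamma_0+\beta)+\varepsilon}\big).$$

## 3 Examples

Condition A2) holds for $Y=a(X)+b(X)\epsilon$ when $a$ and $b>0$ are $s$-smooth, $\epsilon$ is independent of $X$, and $E|\epsilon|^p<\infty$. The error need not belong to any domain of attraction.

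It also allows the skewness and tail index to vary. Let
$$Q(u|x)=a(x)+c_1(x)(1-u)^{-1/\alpha(x)}-c_2(x)u^{-1/\alpha(x)}, \tag{6}$$
with $s$-smooth functions $a$, $c_1>0$, $c_2>0$ and $\alpha>1$. Differentiation in $x$ produces only powers of logarithms, so A2) holds for every $1<p<\min\alpha(x)$. Also (5) holds with $\alpha=\alpha(x_0)$ and $\beta=1$.

Condition A2) neither implies nor follows from the conditions of Peng and Yao. They assume Pareto-type tails, but not smoothness of every quantile curve. Where both sets of conditions hold, with $d=1$, $s=2$ and $\alpha<2$, the rates can be compared. Their restrictions on the bandwidth and the number of tail observations keep their exponent at or below
$$\Big(\frac{\alpha+2\beta}{\alpha+\beta-1}+\frac12\Big)^{-1}<\frac25 .$$
Theorem 1 gives the exponent $2/5$ whenever A2) holds with $p>5/3$. For $\alpha\le5/3$, Corollary 1 multiplies the term $1/2$ above by $\beta/(\alpha+\beta-1)<1$. For example, in (6) with $\alpha(x_0)=1.5$, the exponent rises from at most $6/17$ to $3/8-\varepsilon$.

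Table 1 evaluates the exponents under moment conditions alone. For $d=1$ and $s=2$, the class $\mathcal C$ has the rate of an unconditional mean exactly when $p\le(1+\sqrt5)/2$.

| $d$ | $p$ | Smooth mean only, (2) | Crossing curves, $\mathcal C$ | Quantile curves, $\mathcal Q$ | Finite variance |
|---|---|---|---|---|---|
| 1 | 1.50 | 0.286 | 0.333 | 0.333 | 0.400 |
| 1 | 1.75 | 0.353 | 0.393 | 0.400 | 0.400 |
| 4 | 1.25 | 0.143 | 0.195 | 0.200 | 0.250 |
| 4 | 1.50 | 0.200 | 0.235 | 0.250 | 0.250 |

Table 1: Exponents of $1/n$ for $s=2$, computed from (2) and Theorem 3.

## 4 Proofs

Constants $C$ may change from line to line, and $\|\cdot\|_W$ is the supremum norm on $W$. By scaling, (3) holds for $W(h)$ and $A_k(h)$ with the same $C_0$.

For Theorems 1 and 2 we may take $Y_i=Q(U_i|X_i)$, where the $U_i$ are independent uniform variables, independent of the $X_i$. To treat the sample and the resample together, give observation $i$ a multiplicity $n_i$. Either all $n_i=1$, or $(n_i)$ is the vector of bootstrap counts. Probabilities refer to all the randomness, and $\mathcal G$ is the $\sigma$-field generated by the $X_i$ and $n_i$.

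For a given $h$, let $N_k=\sum_in_iI(X_i\in A_k(h))$. When $N_k\ge1$ put
$$\omega_{ki}=\frac{n_iI(X_i\in A_k(h))}{N_k},\qquad G_k(v)=\sum_i\omega_{ki}I(U_i\le v),\qquad e_k^2=\sum_i\omega_{ki}^2,$$
and let $V_k(u)=\inf\{v:G_k(v)\ge u\}$. Given $\mathcal G$, the variable $G_k(v)$ has mean $v$ and variance $e_k^2v(1-v)$. Set $e_k=1$ when $N_k=0$. Then
$$Ee_k^2\le C/(nh^d). \tag{7}$$
Indeed, a binomial variable $N$ satisfies $E(N\vee1)^{-1}\le2/EN$, which proves (7) for the sample. For the resample, let $N\ge1$ be the original cell count. Given $N$, the count $N_k$ is binomial with mean $N$, and $E(e_k^2|N,N_k)\le N^{-1}+(N_k\vee1)^{-1}$. Thus $E(e_k^2|N)\le3/N$, and (7) follows again.

Let $\Psi_k(g)$ be the empirical $u$-quantile of the residuals $Y_i-g(X_i)$ in $A_k(h)$, counted with multiplicity.

**Lemma 1.** *Suppose all $N_k\ge1$. For $P_1,P_2\in\mathcal P$,*
$$C_0^{-1}\|P_1-P_2\|_{W(h)}\le\max_k|\Psi_k(P_1)-\Psi_k(P_2)|\le\|P_1-P_2\|_{W(h)}. \tag{8}$$
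*The polynomial $\hat P_{u,h}$ exists and is unique. Under A2), there are points $t_k\in A_k(h)$ with*
$$\hat P_{u,h}(t_k)=Q(V_k(u)|t_k),\qquad 1\le k\le D. \tag{9}$$

*Proof.* For continuous $g_1,g_2$, the difference $\Psi_k(g_1)-\Psi_k(g_2)$ lies between the minimum and maximum of $g_2-g_1$ on the cell. It therefore equals $(g_2-g_1)(t_k)$ for some $t_k$ in the cell. With (3), this gives (8).

The map $(\Psi_k)_k:\mathcal P\to\mathbb R^D$ is continuous and injective. Its image is open by invariance of domain and closed by (8). So it is a bijection and has exactly one zero.

Take $g=Q(V_k(u)|\cdot)$. The residual $Y_i-g(X_i)$ is nonpositive if $U_i\le V_k(u)$ and nonnegative if $U_i\ge V_k(u)$. Hence $\Psi_k(g)=0=\Psi_k(\hat P_{u,h})$, and the first observation gives (9). □

Let $P_u\in\mathcal P$ be the Taylor polynomial of $Q(u|\cdot)$ at $x_0$, so that $\|Q(u|\cdot)-P_u\|_{W(h)}\le Ch^sL(u)$. Applying (3) and (9) to $\hat P_{u,h}-P_u$ gives, when no cell is empty,
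$$|\hat P_{u,h}(x_0)-Q(u|x_0)|\le C\sum_k\|Q(V_k(u)|\cdot)-Q(u|\cdot)\|_{W(h)}+Ch^sL(u). \tag{10}$$

**Lemma 2.** *Under the conditions of Theorem 1, for the sample and for the resample,*
$$E\int_{B_j}|\hat Q(u)-Q(u|x_0)|\,du\le CM\,2^{-j/q}\min\{1,(2^j/n)^\gamma\},\qquad j\ge1.$$
*Only the restriction of A2) to $W(h_j)$ is needed.*

*Proof.* Write $a=2^{-j}=|B_j|$, $h=h_j$ and $W=W(h)$. Hölder's inequality gives
$$\int_{B_j}L(u)\,du\le Ma^{1/q},\qquad \int_{B_j}L(V_k(u))\,du\le a^{1/q}\Big\{\sum_i\omega_{ki}L^p(U_i)\Big\}^{1/p}.$$
The last expression has conditional expectation at most $Ma^{1/q}$. By (3) and (9), either $\hat Q(u)=0$ or $|\hat Q(u)|\le C_0\sum_kL(V_k(u))$. This proves the lemma when $na\le1$.

Now let $na>1$. Then $nah^d=(na)^{2\gamma}$, and $h^s\le(na)^{-\gamma}$ because $\gamma\le\gamma_0$. By (7), some cell is empty with probability at most $C(na)^{-2\gamma}$, and in that case the integral is at most $Ma^{1/q}$. It remains to consider nonempty cells.

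Let $\bar Q(u)$ be the average of $Q(u|\cdot)$ over $W$. It is nondecreasing and left continuous, and $|\bar Q|\le L$. The function $Q(u'|\cdot)-Q(u|\cdot)$ has constant sign, and on $W$ it is within $Ch^s\{L(u)+L(u')\}$ of a member of $\mathcal P$. The supremum norm and the normalized $L^1$ norm on $W$ are equivalent on $\mathcal P$, uniformly in $h$. Therefore
$$\|Q(u'|\cdot)-Q(u|\cdot)\|_W\le C|\bar Q(u')-\bar Q(u)|+Ch^s\{L(u)+L(u')\}.$$
Insert this in (10). The terms containing $h^s$ contribute at most $CMa^{1/q}(na)^{-\gamma}$. So it suffices to bound the integral of $|\bar Q(V_k(u))-\bar Q(u)|$. We drop $k$ and first integrate over $(a/2,a]$.

Define a measure by $\mu[u,u')=\bar Q(u')-\bar Q(u)$. Since $V(u)\le v$ if and only if $u\le G(v)$,
$$\int_{a/2}^a|\bar Q(V(u))-\bar Q(u)|\,du=\int\Delta(v)\,\mu(dv),$$
where $\Delta(v)$ is the length of the part of $(a/2,a]$ between $v$ and $G(v)$. Using $(x-c)_+\le x^2/(4c)$ for $c>0$, we have
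$$\Delta(v)\le\begin{cases}\{G(v)-v\}^2/a,&v\le a/4,\\ |G(v)-v|,&a/4<v<3a/2,\\ \{G(v)-v\}^2/v,&v\ge3a/2.\end{cases}$$
As $a\le1/2$, in all three cases
$$E\{\Delta(v)|\mathcal G\}\le C\Big(\frac{e^2}a+\frac e{\sqrt a}\Big)(v\wedge a-va).$$
Moreover,
$$\int(v\wedge a-va)\,\mu(dv)=\int_0^a\!\!\int_a^1\{\bar Q(u')-\bar Q(u)\}\,du'\,du\le2Ma^{1/q}.$$
By (7), $E(e^2/a+e/\sqrt a)\le C(na)^{-\gamma}$. This gives the required bound. For the upper half of $B_j$, apply the same argument to $1-v$ and $1-G(v)$. □

**Proof of Theorem 1.** Sum the bound in Lemma 2 over $j$. □

Put $\tilde X_i=n^\rho(X_i-x_0)$.

**Lemma 3.** *Under the conditions of Theorem 2, fix $j$ and for $u\in B_j$ put*
$$S_n(u)=\frac1{n^\gamma f(x_0)}\sum_in_iK_j(\tilde X_i)\lambda_u(U_i),\qquad r_n(u)=n^\gamma\{\hat Q(u)-Q(u|x_0)\}-S_n(u).$$
*Then $r_n(u)=o_p(1)$ for each $u\in B_j$, and $\int_{B_j}|r_n(u)|\,du=o_p(1)$, for the sample and for the resample.*

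*Proof.* Here $h=h_j\to0$, $nh^d\asymp n^{2\gamma}$ and $h^s=o(n^{-\gamma})$. For $P\in\mathcal P$, let $\bar P_k$ be its average over $A_k$, and put $P^h(x)=P(x_0+(x-x_0)/h)$. For bounded $g$ we have $\operatorname{Var}\{\sum_in_ig(X_i)\}\le2nEg^2(X)$. Chebyshev's inequality and the continuity of $f$ therefore give
$$\frac{N_k}{nh^d}\xrightarrow{p}f(x_0)|A_k|,\qquad \sum_i\omega_{ki}P^h(X_i)\xrightarrow{p}\bar P_k.$$
Put $\zeta_k(u)=n^\gamma\dot Q(u)\{u-G_k(u)\}$. With probability tending to one,
$$S_n(u)=\sum_kw_k\zeta_k(u)\frac{N_k}{nh^df(x_0)|A_k|}.$$
The Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally and a second time for the resample, gives $\sup_v|G_k(v)-v|=O_p(n^{-\gamma})$. Hence $\sup_u|V_k(u)-u|=O_p(n^{-\gamma})$ and $\sup_{B_j}|\zeta_k|=O_p(1)$.

Fix $u$, $P$ and a real $y$, and let $P_n=P_u+n^{-\gamma}P^h$. By A3), for large $n$ and $X_i\in W(h)$, the inequality $Y_i\le P_n(X_i)+n^{-\gamma}y$ is equivalent to $U_i\le u_n(X_i)$, where uniformly on $W(h)$,
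$$u_n(x)=u+n^{-\gamma}\{P^h(x)+y+o(1)\}/\dot Q(u).$$
Given $\mathcal G$, the sum $\sum_i\omega_{ki}\{I(U_i\le u_n(X_i))-I(U_i\le u)\}$ has variance $O(e_k^2n^{-\gamma})=o_p(n^{-2\gamma})$ and mean $n^{-\gamma}\{\bar P_k+y+o_p(1)\}/\dot Q(u)$. So the event $n^\gamma\Psi_k(P_n)\le y$ has the form $\zeta_k(u)-\bar P_k+o_p(1)\le y$. Letting $y$ run over a fine finite grid, as in Ghosh (1971), gives
$$n^\gamma\Psi_k(P_u+n^{-\gamma}P^h)=\zeta_k(u)-\bar P_k+o_p(1).$$

By (8), the remainder is Lipschitz in $P$ with a fixed constant. The expansion is therefore uniform on bounded subsets of $\mathcal P$. Apply it to the random polynomial $P$ with $\bar P_k=\zeta_k(u)$ for all $k$, which is $O_p(1)$. Then (8) gives
$$\|\hat P_{u,h}-P_u-n^{-\gamma}P^h\|_{W(h)}=o_p(n^{-\gamma}).$$
Since $P^h(x_0)=\sum_kw_k\zeta_k(u)$, we obtain $r_n(u)=o_p(1)$.

Finally, (10), A3) and the uniform bounds above give $|r_n(u)|\le\Lambda_n+CL(u)$ on $B_j$, with $\Lambda_n=O_p(1)$ not depending on $u$. For each constant $\Lambda$, dominated convergence gives $E\int_{B_j}\min\{|r_n(u)|,\Lambda+CL(u)\}\,du\to0$. The second assertion follows. □

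**Proof of Theorem 2.** Monotonicity and A2) imply $|Q(u|x_0)|\le M\{u\wedge(1-u)\}^{-1/p}$. Thus
$$\Big\|\int_{B_j}\lambda_u\,du\Big\|_{L^2}\le2^{-j/2}\int_{B_j}\dot Q(u)\,du\le C2^{j(1/p-1/2)},\qquad \|K_j\|_{L^2}=C2^{j(\gamma-1/2)}.$$
The $j$-th term of (4) has norm at most $C2^{j(\gamma-1/q)}$, so the series converges.

On $1/4<v<1/2$, its first term is $K_1(t)Q(v|x_0)$ plus a function of $t$. All its other terms, and also $K_1\lambda_{1/2}$, are constant in $v$ there. Since $\int K_1=1$ and $Q(\cdot|x_0)$ is strictly increasing, $\psi_m$ and $\psi_\theta$ are nonzero.

Let $\psi_r$ be the sum of the first $r$ terms of the series, and let $\sigma_r^2=\|\psi_r\|_{L^2}^2/f(x_0)$. For fixed $r$, Lemmas 2 and 3 give
$$n^\gamma\{\hat m-m(x_0)\}=\frac1{n^\gamma f(x_0)}\sum_i\psi_r(\tilde X_i,U_i)+o_p(1)+\varepsilon_{n,r},$$
$$n^\gamma(\hat m^*-\hat m)=\frac1{n^\gamma f(x_0)}\sum_i(n_i-1)\psi_r(\tilde X_i,U_i)+o_p(1)+\varepsilon^*_{n,r},$$
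where $E|\varepsilon_{n,r}|+E|\varepsilon_{n,r}^*|\le C2^{r(\gamma-1/q)}$.

The function $\psi_r$ is bounded, has compact support in $t$, and integrates to zero in $v$. The first leading term is thus a sum of independent centred variables of size $O(n^{-\gamma})$. Its variance tends to $\sigma_r^2$, because $n^{1-\rho d}=n^{2\gamma}$.

Given the data, the second leading term is also a sum of $n$ independent centred variables of size $O(n^{-\gamma})$, one for each draw. By Chebyshev's inequality, its conditional variance satisfies
$$\frac1{n^{2\gamma}f^2(x_0)}\Big[\sum_i\psi_r^2(\tilde X_i,U_i)-\frac1n\Big\{\sum_i\psi_r(\tilde X_i,U_i)\Big\}^2\Big]\xrightarrow{p}\sigma_r^2.$$

Lindeberg's theorem applies to both sums. Consider the bounded Lipschitz distance from $N(0,\sigma_m^2)$ to the law of $n^\gamma\{\hat m-m(x_0)\}$, and the expected distance to the conditional law of $n^\gamma(\hat m^*-\hat m)$. Each has upper limit at most $C2^{r(\gamma-1/q)}+|\sigma_r-\sigma_m|$. Let $r\to\infty$. The limit law is continuous, so the distribution functions converge uniformly.

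For $\hat\theta$, subtract the expansion in Lemma 3 at $u=1/2$ and repeat the argument. □

**Proof of Theorem 3.** By scaling we take $M=1$. For all lower bounds let $X$ be uniform. Fix a smooth $g:\mathbb R^d\to[0,1]$ supported in the unit ball with $g(0)=1$, and write $g_h(x)=g((x-x_0)/h)$.

We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). Suppose two laws of the whole sample have bounded $\chi^2$ or Kullback–Leibler divergence, or total variation distance bounded away from one. Then the minimax risk is at least a constant times the difference between their values of $m(x_0)$.

*Part (i).* The upper bound is Theorem 1 with $\gamma=\gamma_0$.

For the lower bound, first compare $Y=c\epsilon$ with $Y=c\{\epsilon+h^sg_h(X)\}$, where $\epsilon$ is standard normal and $nh^{2s+d}=1$. For small $c$ both laws are in $\mathcal Q$, and the Kullback–Leibler divergence is bounded. This gives the term $n^{-\gamma_0}$.

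Next compare $Y=0$ with a variable, independent of $X$, that equals $(2n)^{1/p}$ with probability $1/(2n)$ and zero otherwise. Both laws are in $\mathcal Q$, and the total variation distance is at most $1/2$. This gives the term $n^{-1/q}$.

The bound (2) for a merely smooth mean is obtained similarly. Compare $Y=0$ with $Y\in\{0,T\}$, where $P(Y=T|X=x)=cT^{-p}g_h(x)$, $T^{1-p}=h^s$ and $nh^{d+sq}=1$.

*Part (ii), upper bound.* Put $\tau=s\wedge p$, $\delta=n^{-1/\kappa}$ and $J=\lceil s^{-1}\log_2(1/\delta)\rceil$. Define bandwidths and thresholds by
$$b_j=2^{j-J},\qquad T_j^{p-1}=b_j^\tau/\delta,\qquad 0\le j\le J.$$
Then $b_0^s\asymp\delta$, and $(T_j)$ is an increasing geometric sequence.

Let $\Omega$ be the event that every cell $A_k(b_j)$ contains at least $nf_0|A_k(b_j)|/2$ design points. Since $\kappa\ge2+d/s$, Chebyshev's inequality gives $P(\Omega^c)\le C/(nb_0^d)\le C\delta^2$. Set the estimator to zero on $\Omega^c$. From now on we condition on a design in $\Omega$.

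Given numbers $y_i$, fit the polynomial in $\mathcal P$ whose residuals average to zero in each cell $A_k(b_j)$, and let $S_jy$ be its value at $x_0$. The average of a polynomial over design points in a cell is its value at some point of that cell. So by (3) the fit exists and is unique, and
$$S_jy=\sum_il_{ji}y_i,\qquad \sum_i|l_{ji}|\le C_0,\qquad |l_{ji}|\le\frac C{nb_j^d}I(X_i\in W(b_j)).$$
We apply $S_j$ to a function through its values at the design points. Then $S_jP=P(x_0)$ for $P\in\mathcal P$.

Fix an odd $C^2$ function $\Phi$ with $\Phi(y)=y$ on $[-1,1]$, $|\Phi|\le2$, $0\le\Phi'\le1$ and $\Phi''$ bounded. Put
$$\chi_j(y)=y-T_j\Phi(y/T_j),\qquad \phi_0(y)=y-\chi_0(y),\qquad \phi_j=\chi_{j-1}-\chi_j\quad(j\ge1).$$
The estimator is
$$\tilde m=\sum_{j=0}^JS_j\phi_j(Y)=S_0Y+\sum_{j<J}(S_{j+1}-S_j)\chi_j(Y)-S_J\chi_J(Y). \tag{11}$$

This is additive in the observations. Its bias is therefore the average, over the law of $Z$, of the error made when $Y_i=z(X_i)$ for one fixed curve $z$. Let $R=\|z\|_s$. The first and last terms of (11) satisfy
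$$|S_0z-z(x_0)|\le C\delta R,\qquad |S_J\chi_J(z)|\le CR\,I(R>T_J)\le C\delta R^p.$$

In the middle sum only indices with $T_j<R$ contribute, and $S_{j+1}-S_j$ annihilates $\mathcal P$. If $s\le1$, the $j$-th term is at most $CRb_j^\tau$, since $\chi_j$ is 1-Lipschitz. These bounds have sum
$$C\sum_{T_j<R}Rb_j^\tau=C\delta R\sum_{T_j<R}T_j^{p-1}\le C\delta R^p. \tag{12}$$

If $s>1$, then $1<\tau<2$ and $\mathcal P$ contains the affine functions. Replacing $z$ by its tangent plane at $x_0$ changes the $j$-th term by at most $CRb_j^\tau$, which is covered by (12). Expand $\chi_j$ to first order about $z(x_0)$, using $|\chi_j'|\le1$ and $|\chi_j''|\le C/T_j$. With $r_j=Rb_j/T_j$, what remains of the $j$-th term is at most
$$CT_j\min(r_j,r_j^2)=C\delta R^\tau T_j^{p-\tau}\min(r_j^{1-\tau},r_j^{2-\tau})\le C\delta R^p\min(r_j^{1-\tau},r_j^{2-\tau}).$$
The sequence $(r_j)$ is geometric with ratio $2^{1-\tau(q-1)}<1$, so these minima have a bounded sum. In both cases the absolute bias is at most $C\delta E(\|Z\|_s+\|Z\|_s^p)\le C\delta$.

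For the variance, put $R=\|Z\|_s$, $T_{-1}=0$ and $a_j=4\min(R,T_j)I(R>T_{j-1})$. Then $|\phi_j(Z(x))|\le a_j$ for all $x$. The geometric growth of $T_j$ gives
$$a_k\sum_{j\le k}a_j\le Ca_k^2\le CT_k^{2-p}a_k^p,\qquad \sum_ka_k^p\le CR^p.$$
Hence the conditional variance of $\tilde m$ is at most
$$2\sum_{j\le k}\sum_i|l_{ji}l_{ki}|\,E(a_ja_k)\le\frac Cn\max_k\frac{T_k^{2-p}}{b_k^d}=\frac{C\delta^{2-q}}n\max_kb_k^{\tau(q-2)-d}\le\frac{C\delta^{2-\kappa}}n=C\delta^2.$$
This proves the upper bound.

*Part (ii), lower bound.* If $s\le p$ or $d\le p(q-2)$, then $\kappa=\max(q,2+d/s)$, and the bound follows from (i) since $\mathcal Q\subset\mathcal C$.

So suppose $s>p$ and $d>p(q-2)$. Put $\delta=n^{-1/\kappa}$ and $h=\delta^{1/s}$. Since $h^p/\delta\ge1$, there is a largest $T\in\{1,2,4,\dots\}$ with $T^{p-1}\le h^p/\delta$. We construct a signed measure on curves that moves the mean by $\delta g_h$, but whose effect on the conditional distribution is spread over the scale $T$.

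In this part a hat denotes the Fourier transform, $\hat\varphi(\eta)=\int e^{i\eta y}\varphi(y)\,dy$. Choose a real even Schwartz function $\varphi$ such that $\hat\varphi$ has compact support and equals one near zero. Let $\nu_0$ be the image of $\varphi(a)\,da$ under $a\mapsto a+\delta g_h(\cdot)$, minus its image on the constant curves $a$. As $\|\delta g_h\|_s\le C$, we have $\int(1+\|z\|_s^p)\,d|\nu_0|\le C$. Also
$$\int e^{i\eta z(x)}\,\nu_0(dz)=\hat\varphi(\eta)\{e^{i\eta\delta g_h(x)}-1\}.$$

For each $t\in\{1,2,4,\dots\}$ with $t<T$, define $k_t$ on $\mathbb R\times\mathbb R^d$ by
$$\hat k_t(\eta,\xi)=\{\hat\varphi(2\eta)-\hat\varphi(\eta)\}\big[\exp\{i(\delta/t)\eta\,g(\xi/\eta)\}-1\big].$$
The first factor vanishes near $\eta=0$. So $\hat k_t$ is smooth and supported in a fixed compact set, and it and each of its derivatives are $O(\delta/t)$. It also satisfies $\hat k_t(-\eta,-\xi)=\overline{\hat k_t(\eta,\xi)}$. Thus $k_t$ is a real Schwartz function with
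$$\iint(1+|a|+|b|)^p|k_t(a,b)|\,da\,db\le C\delta/t.$$

Let $\nu_t$ be the image of $k_t(a,b)\,da\,db$ on the affine curves $z(x)=t\{a+b\cdot(x-x_0)/h\}$. These have $\|z\|_s\le C(t/h)(|a|+|b|)$, so
$$\int(1+\|z\|_s^p)\,d|\nu_t|\le C\delta t^{p-1}h^{-p}.$$
Furthermore,
$$\int e^{i\eta z(x)}\,\nu_t(dz)=\hat k_t\Big(t\eta,\;t\eta\frac{x-x_0}h\Big)=\{\hat\varphi(2t\eta)-\hat\varphi(t\eta)\}\{e^{i\eta\delta g_h(x)}-1\}.$$

Put $\nu=\nu_0+\sum_t\nu_t$. By the choice of $T$, we have $\int(1+\|z\|_s^p)\,d|\nu|\le C$. The Fourier transforms telescope to $\hat\varphi(T\eta)\{e^{i\eta\delta g_h(x)}-1\}$. Hence the image of $\nu$ under $z\mapsto z(x)$ has density
$$\Delta_x(y)=\frac1T\Big\{\varphi\Big(\frac{y-\delta g_h(x)}T\Big)-\varphi\Big(\frac yT\Big)\Big\}.$$
In particular, $\nu$ has total mass zero and $\int z(x_0)\,\nu(dz)=\delta$. Moreover,
$$|\Delta_x(y)|\le C\delta T^{-2}(1+|y|/T)^{-4}I(|x-x_0|\le h).$$

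Let $\pi$ be the measure on constant curves with density $\pi(y)=T^{-p-1}(1+|y|/T)^{-4}$. Its mass and $p$-th moment are bounded. Let $\nu^\pm$ be the positive and negative parts of $\nu$, which have equal mass. For a small constant $c>0$, let $\Pi_\pm$ be $c(\nu^\pm+\pi)$, completed to a probability measure by an atom at the zero curve. Both laws of $Z$ define members of $\mathcal C$. Since $\Pi_+-\Pi_-=c\nu$, their values of $m(x_0)$ differ by $c\delta$.

Given $X=x$, the two laws of $Y$ differ by $c\Delta_x(y)\,dy$, and each is at least $c\pi(y)\,dy$. The $\chi^2$ divergence for one observation is therefore at most
$$c\iint\frac{\Delta_x^2(y)}{\pi(y)}\,dy\,dx\le Ch^d\delta^2T^{p-2}\le C\delta^qh^{d-p(q-2)}=C\delta^\kappa=\frac Cn.$$
For the whole sample it is at most $e^C-1$. Le Cam's bound completes the proof. □

**Proof of Corollary 1.** Put $\xi=1-1/\alpha$ and $b=\beta/\alpha$, so that $(2^r/n)^{\gamma_0}\asymp2^{-rb}$. Fix one tail. By (5), the integral $\mu_j$ of $Q(\cdot|x_0)$ over that half of $B_j$ equals $c2^{-j\xi}\{1+O(2^{-jb})\}$, with $c\ne0$.

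Since $h_r\to0$, Lemma 2 applies for $j\le r$ and large $n$ with $p$ arbitrarily close to $\alpha$. So for any small $\varepsilon>0$,
$$E|\hat\mu_j-\mu_j|\le Cn^{\varepsilon/2}2^{-j\xi}(2^j/n)^{\gamma_0}.$$
As $\xi\le\gamma_0$, the sum of these bounds over $j\le r$ is $O(n^\varepsilon2^{-r(\xi+b)})$.

For $j=r-1$ and $j=r$ we also get $\hat\mu_j=c2^{-j\xi}\{1+O_p(n^\varepsilon2^{-rb})\}$. The extrapolated term is therefore
$$\frac{c2^{-r\xi}}{2^\xi-1}\{1+O_p(n^\varepsilon2^{-rb})\}=\sum_{j>r}\mu_j+O_p(n^\varepsilon2^{-r(\xi+b)}).$$
Adding the two tails and substituting for $2^r$ gives the result. □
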